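# The price of volume routing in the robust network loading problem: sharp bounds against affine and polynomial routing under budgeted uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Robust Network Loading Problem with splittable flows and the budgeted uncertainty set with an integer budget Γ. Under volume routing each commodity reacts only to its own demand, whereas under affine routing it reacts to all of them. We ask how much this extra information can save. We prove that doubling any capacity vector that supports an affine routing gives a vector that supports a volume routing. More generally, if the flows are polynomials of degree q in the demands, it suffices to multiply the capacities by κ_q, where κ_q = (q+1)² for even q and κ_q = (q+1)² cos²(π/(2q+2)) for odd q. When the budget may be arbitrary, no smaller constant works for any q, even on undirected series-parallel networks. Hence κ_q is the exact worst-case cost ratio for continuous capacities. It is also exact for integer capacities when q = 1 or q is even. For a given budget the ratio is Θ(min{q², Γ}), and against dynamic routing it is exactly Γ+1. No constant bound exists for static routing, or for general demand polytopes.

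**Keywords:** robust network loading, budgeted uncertainty, volume routing, affine routing, polynomial decision rules, Markov's inequality.

## 1 Introduction

In the Robust Network Loading Problem, integer capacities must be installed on the edges of a graph, at minimum cost, so that every demand vector of an uncertainty set can be routed. A common choice is the budgeted set [5], where at most Γ demands are at their peak together. The cost depends on how the flows may react to the demands. *Static routing* fixes one template per commodity, and *dynamic routing* places no restriction. Between them lie *affine routing* [15, 17], where each flow is an affine function of all the demands, and *volume routing* [3], where it is an affine function of the demand of its own commodity. We use the latter term in the sense of [12]. Polynomial decision rules [4] extend the chain beyond the affine case.

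Mattia and Poss [12] compare the first four schemes polyhedrally and computationally. In their experiments with the budgeted set, volume routing is about as fast as static routing, while affine routing leaves 31 of 48 realistic instances unsolved. Where both optima are known on those instances, affine routing is at most a few percent cheaper than volume routing. Their polyhedral results give inclusions between the schemes, but do not say how far apart the polyhedra can be.

Earlier comparisons are of two kinds. The first orders the schemes or identifies cases where they coincide. Poss and Raack [17] give conditions under which affine routing reduces to static or dynamic routing. Poss [16] orders the costs of six schemes, including variants of volume routing, and Al-Najjar, Ben-Ameur and Leguay [1] compare several affine formulations. The second kind bounds the ratio between the two extremes. For continuous capacities on undirected graphs with n nodes, the worst ratio between static and dynamic routing is Θ(log n). The lower bound is due to Goyal, Olver and Shepherd [9], who credit the upper bound to Gupta. To our knowledge, this O(log n) is also the best general bound available between volume and affine routing. Outside network design, El Housni and Goyal [7] bound the loss of affine policies against fully adjustable ones for covering problems with budgeted uncertainty. Lu and Sturt [11] prove that sparse linear rules are optimal for a class of problems with box uncertainty.

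In this paper we ask the following question. *Under budgeted uncertainty, how much capacity can be saved by letting the commodities react to each other's demands through an affine, or a polynomial, rule?* For splittable flows and integer Γ, the answer does not depend on the size of the network. Let

$$
\kappa_q=\begin{cases}(q+1)^2 & q \text{ even},\\ (q+1)^2\cos^2\dfrac{\pi}{2q+2} & q\text{ odd},\end{cases}
$$

so that κ₁ = 2, κ₂ = 9, κ₃ = 8+4√2 and κ₄ = 25. We convert any routing of degree q into a volume routing that needs at most κ_q times the capacity on every edge (Theorem 3). We then show that κ_q cannot be lowered (Theorem 10). In particular, the integer optimum under volume routing is never more than twice the integer optimum under affine routing, and this factor is best possible.

The upper bound uses the method of Minsky and Papert [13] and of Nisan and Szegedy [14]: a multivariate polynomial is averaged into a univariate one, to which a Markov-type inequality applies. The lower bound uses a variant of the diamond graphs of Imase and Waxman [10], together with the density prediction scheme of Drucker [6], as analyzed by Qiao and Valiant [18].

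Section 2 defines the routing schemes. Section 3 proves the upper bounds and their polyhedral consequences. Section 4 constructs the worst-case instances, and Section 5 concludes.

## 2 Routing schemes

Let G(V,E) be a connected undirected graph with edge costs c ≥ 0. Each commodity k ∈ K has endnodes s^k ≠ t^k, a nominal demand $\bar d^k\ge0$ and a deviation $\hat d^k\ge 0$. For an integer Γ ≥ 1, let

$$
\Delta=\Big\{\delta\in[0,1]^K:\sum_{k\in K}\delta^k\le\Gamma\Big\},\qquad d^k(\delta)=\bar d^k+\delta^k\hat d^k,\qquad \mathcal U_b=\{d(\delta):\delta\in\Delta\}.
$$

The vertices of Δ are the incidence vectors of the sets S ⊆ K with |S| ≤ Γ. We call such a set a *scenario* and identify it with its demand vector.

A *routing* assigns to each d ∈ 𝒰_b and k ∈ K a non-negative flow f^k(d) of value d^k from s^k to t^k, on the two arcs associated with each edge. The *load* of k on e = {i,j} is $\ell^k_e(d)=f^k_{ij}(d)+f^k_{ji}(d)$. A vector x *supports* the routing if $\sum_k\ell^k_e(d)\le x_e$ for all e ∈ E and d ∈ 𝒰_b.

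**Definition 1.** *A routing is:*

1. *static (stat), if f^k(d) = y^k d^k for fixed vectors y^k;*
2. *a volume routing (vol), if f^k(d) = f^{0k} + y^k d^k for fixed vectors f^{0k} and y^k;*
3. *of degree q ≥ 1, if each $f^k_{ij}$ is a polynomial in d of total degree at most q. Degree 1 is affine routing (aff).*

*Dynamic routing (dyn) allows every routing.*

For a scheme r, let ℬ^r be the set of real vectors that support a routing of that scheme, and let $\mathcal B^r_I$ be the convex hull of its integer points. We denote by lp(r) and opt(r) the infimum of c^T x over ℬ^r and over $\mathcal B^r_I$, respectively. We write r = q for degree q. Clearly,

$$
\mathcal B^{stat}\subseteq\mathcal B^{vol}\subseteq\mathcal B^{aff}=\mathcal B^1\subseteq\mathcal B^2\subseteq\dots\subseteq\mathcal B^{dyn}.
$$

## 3 Polyhedral results

In Section 3.1 we identify κ_q as the value of an extremal problem. In Section 3.2 we use it to reverse the inclusions from ℬ^vol onwards, up to scaling.

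### 3.1 An extremal polynomial

Let 𝒫_q be the set of real polynomials P of degree at most q+1 with P(0) = 0, P(1) = 1 and 0 ≤ P ≤ 1 on [0,1]. For even q, the next bound is A. A. Markov's inequality at an endpoint. The classical alternation argument covers both parities.

**Lemma 2.** *The maximum of P′(0) over 𝒫_q is κ_q.*

*Proof.* Let σ = κ_q/(q+1)² ≤ 1, let T_n be the Chebyshev polynomial of degree n, and put

$$
P^*(p)=\tfrac12\big(1-T_{q+1}(1-2\sigma p)\big).
$$

If σp = sin²θ, then P\*(p) = sin²((q+1)θ). Thus 0 ≤ P\* ≤ 1 on [0,1] and P\*′(0) = κ_q. At the points p_j = σ⁻¹ sin²(jπ/(2q+2)), the value of P\* is 0 for even j and 1 for odd j. For even q we have p_{q+1} = 1. For odd q we have p_q = 1, and P\*′(1) = 0 because 1−2σ is an interior extremum of T_{q+1}. In both cases P\* ∈ 𝒫_q.

Suppose that P ∈ 𝒫_q has P′(0) > κ_q. Write P − P\* = p(1−p)Q, with deg Q ≤ q−1. Then Q(0) > 0, and (−1)^j Q(p_j) ≥ 0 whenever 0 < p_j < 1. For odd q we also have Q(p_q) = Q(1) = −P′(1) ≤ 0, since P attains its maximum over [0,1] at 1. Hence (−1)^j Q(p_j) ≥ 0 for j = 0,…,q, strictly for j = 0.

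Since deg Q < q, the divided difference

$$
\sum_{j=0}^q\frac{Q(p_j)}{\prod_{0\le i\le q,\ i\ne j}(p_j-p_i)}
$$

is zero. The j-th denominator has sign (−1)^{q−j}. So all non-zero terms have the same sign and the first term is non-zero, a contradiction. □

### 3.2 From polynomial routing to volume routing

Given any routing f, define

$$
g^k(d(\delta))=(1-\delta^k)\,f^k(\emptyset)+\delta^k f^k(\{k\}).\tag{1}
$$

Each commodity thus behaves as if all the others were at their nominal values. The vector g^k is a convex combination of two non-negative flows, and its value is d^k(δ). It is affine in d^k, and constant if $\hat d^k=0$. Therefore g is a volume routing.

**Theorem 3.** *Let x support a routing f on 𝒰_b, and let g be given by (1). Then:*

1. *(Γ+1)x supports g;*
2. *if f has degree q, then κ_q x supports g.*

*Proof.* Fix an edge e and let ℓ^k be the load of k on e under f. The total load of g on e is affine in δ. It is therefore largest at some scenario S, where it equals

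$$
L=\sum_{k\notin S}\ell^k(\emptyset)+\sum_{k\in S}\ell^k(\{k\}).
$$

We may assume x_e > 0, since otherwise L = 0. The proof is in two parts.

*Part 1.* The first sum is at most x_e, and so is each of the at most Γ terms of the second.

*Part 2.* For p ∈ [0,1], let Z contain each element of S independently with probability p. Every subset of S is a scenario, so we can define

$$
\Phi(p)=\sum_{k\in K}\mathbb E\,\ell^k\big(Z\cup(\{k\}\cap S)\big),\qquad
\Psi(p)=\sum_{k\in K}\mathbb E\,\ell^k\big(Z\setminus\{k\}\big),\qquad
\Xi(p)=x_e-\sum_{k\in K}\mathbb E\,\ell^k(Z).
$$

These functions are non-negative on [0,1], and Φ(0) = L. Each of them is a polynomial of degree at most q. Indeed, in each expectation the coordinates of δ are fixed or independent Bernoulli variables, so a monomial of degree at most q has expectation 0 or p^j with j ≤ q.

For k ∈ S, conditioning on whether k ∈ Z gives

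$$
\mathbb E\,\ell^k(Z)=p\,\mathbb E\,\ell^k(Z\cup\{k\})+(1-p)\,\mathbb E\,\ell^k(Z\setminus\{k\}).
$$

For k ∉ S, the terms of k in Φ and Ψ both equal 𝔼ℓ^k(Z). Summing over k gives pΦ + (1−p)Ψ + Ξ = x_e, that is,

$$
p\,(\Phi+\Xi)+(1-p)(\Psi+\Xi)=x_e .
$$

It follows that P = p(Φ+Ξ)/x_e belongs to 𝒫_q. By Lemma 2,

$$
L=\Phi(0)\le\Phi(0)+\Xi(0)=x_eP'(0)\le\kappa_qx_e. \qquad\square
$$

**Corollary 4.** *For every instance with uncertainty set 𝒰_b and every q ≥ 1:*

1. *$\kappa_q\mathcal B^q\subseteq\mathcal B^{vol}\subseteq\mathcal B^q$, and lp(vol) ≤ κ_q lp(q);*
2. *$\lceil\kappa_q\rceil\mathcal B^q_I\subseteq\mathcal B^{vol}_I$, and opt(vol) ≤ ⌈κ_q⌉ opt(q). In particular, opt(vol) ≤ 2 opt(aff);*
3. *if a^T x ≥ b is valid for $\mathcal B^{vol}_I$, then a^T x ≥ b/⌈κ_q⌉ is valid for $\mathcal B^q_I$.*

*The same statements hold for dynamic routing, with Γ+1 in place of κ_q.*

*Proof.* Apply Theorem 3, noting that increasing the capacities preserves feasibility. □

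The proof of Theorem 3 applies without change to directed networks and to prescribed sets of admissible paths. It also applies when Δ is the convex hull of any family of subsets of K that contains the singletons and is closed under taking subsets, with Γ the largest size of a member. Finally, Part 2 holds whenever each arc flow is a sum of arbitrary functions of at most q demands each, because Φ, Ψ and Ξ remain polynomials of degree at most q. Separable piecewise linear rules therefore also gain at most a factor 2 over volume routing.

## 4 Worst-case instances

We begin with a small family for the affine case.

**Example 5.** *Take two nodes u, v and N pairs of nodes s^i, t^i, each adjacent to both u and v. Let the costs be 1 and let Γ = 1. Commodity 0 goes from u to v and has the certain demand 2N. Commodity i goes from s^i to t^i and has demand 2δ^i.*

*Let commodity i send δ^i through each of u and v. Let commodity 0 send $1-\delta^i+\frac1N\sum_{j\ge1}\delta^j$ through each of s^i and t^i. This affine routing needs capacity 1+1/N on each edge, so lp(aff) ≤ 4N+4.*

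*Under volume routing, the flow of commodity 0 is fixed and has total load at least 4N. At its peak, commodity i adds a total load of at least 4 on the four edges at s^i and t^i. Hence lp(vol) ≥ 8N.*

To reach κ_q we nest this example. The following notion treats continuous and integer capacities together.

**Definition 6.** *A class of instances has gap λ for degree q if, for every ε > 0, it contains an instance on a simple series-parallel graph with unit costs such that the all-ones vector belongs to ℬ^q, while $\sum_e x_e\ge(\lambda-\varepsilon)|E|$ for every x ∈ ℬ^vol.*

On such an instance, both lp(vol)/lp(q) and opt(vol)/opt(q) are at least λ−ε.

### 4.1 The nested diamond network

Fix integers H and N, and let G₀ be a single edge. For h = 1,…,H, obtain G_h from G_{h−1} by replacing every edge {u,v} with N *diamonds of level h*. Each diamond has two new nodes s, t and the four edges {u,s}, {s,v}, {u,t}, {t,v}. The graph G = G_H is simple and series-parallel.

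Every diamond k is also a commodity, whose endnodes s^k, t^k are its two new nodes. If k has level h, let E(k) be the set of edges of G that descend from its four edges, so that |E(k)| = 4(4N)^{H−h}. For each h, the sets E(k) of level h partition E. We denote by k_h(e) the diamond of level h with e ∈ E(k_h(e)).

**Lemma 7.** *If k has level h, every path from s^k to t^k in G has at least 2·2^{H−h} edges in E(k).*

*Proof.* Each edge of G_h becomes a subgraph of G that meets the rest of G only at the two ends of that edge. By induction, these ends are at distance 2^{H−h} in the subgraph. In G_h the nodes s^k and t^k are not adjacent, and all their edges belong to k. The path must therefore traverse one such subgraph at s^k and a different one at t^k. □

The next lemma turns a system of polynomials into an instance. The polynomial ψ_h prescribes the load of a commodity of level h on an edge, as a function of the deviations of the diamonds of levels h,…,H that contain the edge.

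**Lemma 8.** *Let 1 ≤ Γ ≤ H. For h = 1,…,H, let ψ_h(z_h,…,z_H) be a polynomial of degree at most q. Suppose that ψ_h is strictly positive on [0,1]^H and that ψ_h(z_h,0,…,0) = α_h + β_h z_h with β_h > 0. Put*

$$
M=\max_{z\in[0,1]^H}\sum_{h=1}^H\psi_h,\qquad L=\sum_{h=1}^H\alpha_h+\sum_{h>H-\Gamma}\beta_h .
$$

*Then the instances on the graphs G_H with budget Γ, in which $\hat d^k/\bar d^k=\beta_h/\alpha_h$ for every commodity k of level h, have gap L/M for degree q.*

*Proof.* For k of level h, set

$$
\bar d^k=2(2N)^{H-h}\alpha_h,\qquad \hat d^k=2(2N)^{H-h}\beta_h .
$$

Let Λ bound the absolute values of the first partial derivatives of all the ψ_h on [0,1]^H, and let η = HΛΓ/N. Take N so large that η is below the minimum of every ψ_h on [0,1]^H. The proof is in three parts.

*Part 1: a routing of degree q.* Fix k of level h. Let j be a diamond of level i ≥ h that equals k or descends from it, through the chain k = j_h, j_{h+1},…, j_i = j. Define

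$$
\omega_j(\delta)=\psi_h(\delta^{j_h},\dots,\delta^{j_i},0,\dots,0).
$$

We correct these polynomials so that flow is conserved. Put w_k = ω_k = α_h + β_h δ^k. If C is the set of the N diamonds that replace one edge of j, put

$$
w_{j'}=w_j+\omega_{j'}-\frac1N\sum_{j''\in C}\omega_{j''}\qquad(j'\in C).\tag{2}
$$

All the w_j have degree at most q, and the average of w_{j′} over C is w_j.

For δ ∈ Δ and j″ ∈ C we have |ω_j − ω_{j″}| ≤ Λδ^{j″}. By (2),

$$
|w_{j'}-\omega_{j'}|\le|w_j-\omega_j|+\frac\Lambda N\sum_{j''\in C}\delta^{j''}\le|w_j-\omega_j|+\frac{\Lambda\Gamma}{N}.
$$

Hence |w_j − ω_j| ≤ η for every j. In particular, w_j ≥ 0 on Δ.

Orient the edges of k as two paths from s^k to t^k. Whenever an oriented edge is replaced, orient the 2N new two-edge paths in the same direction. In G_i, place the flow (2N)^{H−i} w_j on each edge of each diamond j of level i that equals k or descends from it.

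For i = h this is a flow of value 2(2N)^{H−h} w_k = d^k(δ). In passing from G_i to G_{i+1}, an edge of j is replaced by paths that together carry

$$
2\sum_{j'\in C}(2N)^{H-i-1}w_{j'}=(2N)^{H-i}w_j .
$$

So for i = H we obtain a non-negative flow of value d^k(δ) in G. It uses only E(k), and its load on e ∈ E(k) is at most $\psi_h(\delta^{k_h(e)},\dots,\delta^{k_H(e)})+\eta$.

All deviations are positive, so δ is an affine function of d and the routing has degree q. An edge e is used only by k₁(e),…,k_H(e). Its total load is therefore at most M + Hη.

*Part 2: volume routing.* Let x support a volume routing. For each edge e, consider the scenario

$$
S(e)=\{k_h(e):h>H-\Gamma\}.
$$

Put γ_h = α_h + β_h for h > H−Γ, and γ_h = α_h otherwise. A commodity k of level h has the same demand 2(2N)^{H−h}γ_h in all the scenarios S(e) with e ∈ E(k). It therefore has the same flow in all of them. Let $\tilde\ell^k_e$ be the load of this flow on e.

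Decomposing the flow into paths and cycles and applying Lemma 7 gives

$$
\sum_{e\in E(k)}\tilde\ell^k_e\ge 2\cdot2^{H-h}\cdot2(2N)^{H-h}\gamma_h=|E(k)|\,\gamma_h .
$$

The capacity constraint of e in scenario S(e) gives $x_e\ge\sum_h\tilde\ell^{k_h(e)}_e$. Summing over e, we obtain

$$
\sum_{e\in E}x_e\ \ge\ \sum_{k\in K}\sum_{e\in E(k)}\tilde\ell^k_e\ \ge\ |E|\sum_{h=1}^H\gamma_h=|E|\,L .
$$

*Part 3: scaling.* Divide all demands by M + Hη. The all-ones vector then belongs to ℬ^q, and every x ∈ ℬ^vol has total capacity at least |E|L/(M+Hη). As N grows, η tends to zero. □

### 4.2 Arbitrary budget

The proof of Theorem 3 suggests what an extremal routing should do. Each commodity should react, through the polynomial P\*, to the fraction p of deviating commodities on the edge. In Lemma 8, however, a commodity sees only the deeper levels. We overcome this by letting each block of levels estimate its own fraction from the next block, and by averaging over the block lengths. A related effect occurs for directed cuts in acyclic digraphs [2].

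Let H = 2^m with m ≥ 1. Let ℐ be the family of intervals {j2^r+1,…,(j+1)2^r} ⊆ {1,…,H} with 1 ≤ r ≤ m. For I ∈ ℐ, let I⁻ and I⁺ be its first and second half. Given z ∈ [0,1]^H, let a_I and b_I be the averages of z over I⁻ and I⁺. The weights μ_I = |I|/(mH) sum to one. We include the short proof of the following known estimate.

**Lemma 9** ([6, 18])**.** *For every z ∈ [0,1]^H, $\sum_{I\in\mathcal I}\mu_I(a_I-b_I)^2\le 1/m$.*

*Proof.* For each I,

$$
\frac{|I|}{4}(a_I-b_I)^2=|I^-|\,a_I^2+|I^+|\,b_I^2-|I|\Big(\frac{a_I+b_I}{2}\Big)^2 .
$$

Summed over ℐ, the right-hand side telescopes to $\sum_hz_h^2-H\bar z^2$, where $\bar z$ is the average of z. This is at most $H\bar z(1-\bar z)\le H/4$. □

**Theorem 10.** *Let q ≥ 1 and 1 < λ ≤ κ_q. The instances with arbitrary budget in which $\hat d^k=(\lambda-1)\bar d^k$ for all k have gap λ for degree q.*

*Proof.* The set 𝒫_q is convex and contains P\* and the polynomial p. It therefore contains some P with P′(0) = λ. Put Φ = P/p and Ψ = (1−P)/(1−p). These are polynomials of degree at most q, non-negative on [0,1], and they satisfy

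$$
p\,\Phi(p)+(1-p)\Psi(p)=1,\qquad \Phi(0)=\lambda,\qquad\Psi(0)=1.\tag{3}
$$

Since p(Φ−Ψ) = 1−Ψ, the difference Φ−Ψ has degree at most q−1. Let D be its largest absolute value on [0,1].

Take Γ = H = 2^m and define

$$
\psi_h=\frac{2}{mH}\sum_{I\in\mathcal I:\ h\in I^-}\Big[(1-z_h)\Psi(b_I)+z_h\Phi(b_I)\Big]+\frac{1+(\lambda-1)z_h}{H^2}.
$$

If h ∈ I⁻, then b_I involves only variables with index larger than h. Each bracket is non-negative on the cube. It equals Ψ(b_I) + z_h(Φ−Ψ)(b_I), so it has degree at most q. The last term makes ψ_h strictly positive.

By (3), ψ_h(z_h,0,…,0) = α_h(1+(λ−1)z_h) for some α_h > 0, and

$$
\sum_h\alpha_h=\sum_I\mu_I+\frac1H>1 .
$$

Thus Lemma 8 applies, with β_h/α_h = λ−1 and L ≥ λ.

It remains to bound M. Exchanging the sums and using (3) at p = b_I, we get

$$
\begin{aligned}
\sum_h\psi_h&\le\sum_{I}\mu_I\big[(1-a_I)\Psi(b_I)+a_I\Phi(b_I)\big]+\frac\lambda H\\
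&=1+\sum_I\mu_I\,(a_I-b_I)\,(\Phi-\Psi)(b_I)+\frac\lambda H\\
&\le1+\frac D{\sqrt m}+\frac\lambda H .
\end{aligned}
$$

The last step uses the Cauchy–Schwarz inequality and Lemma 9. Letting m grow proves the claim. □

**Corollary 11.** *Let q ≥ 1. Over all instances with uncertainty set 𝒰_b, and also over those on series-parallel graphs:*

1. *the supremum of lp(vol)/lp(q) is κ_q;*
2. *the supremum of opt(vol)/opt(q) lies between κ_q and ⌈κ_q⌉, and so equals κ_q when q = 1 or q is even;*
3. *if we require $\hat d\le\rho\,\bar d$ for a given ρ > 0, the supremum of lp(vol)/lp(q) is min{1+ρ, κ_q}.*

*Proof.* The lower bounds follow from Theorem 10, with λ = κ_q or λ = min{1+ρ, κ_q}. The upper bounds κ_q and ⌈κ_q⌉ are Corollary 4. If $\hat d\le\rho\bar d$ and x supports f, use the nominal flows f^k(∅), normalized to unit value, as static templates. The resulting routing is supported by (1+ρ)x. □

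### 4.3 Fixed budget

**Theorem 12.** *Fix integers q, Γ ≥ 1. The instances with budget Γ have:*

1. *gap Γ+1 for degree q, if q ≥ Γ;*
2. *gap min{q², Γ}/12 for degree q, in all cases.*

*Consequently, for budget Γ and for both continuous and integer capacities, the worst-case cost ratio of volume routing to routing of degree q is Θ(min{q², Γ}). Its worst-case ratio to dynamic routing is exactly Γ+1.*

*Proof.* In both parts we give polynomials that are non-negative on the cube. Adding ξ(1+z_h) to each ψ_h, with ξ > 0, makes Lemma 8 applicable. This does not decrease L and increases M by at most 2Hξ. We then let ξ tend to zero.

*Part 1.* Take H = Γ+1 and

$$
\psi_1=\prod_{i>1}(1-z_i),\qquad\psi_h=z_h\prod_{i>h}(1-z_i)\quad(h\ge2).
$$

The degrees are at most Γ and the sum is identically 1. Moreover α₁ = 1 and β_h = 1 for h ≥ 2, so L = Γ+1.

*Part 2.* Take H = Γ and r = ⌈q/2⌉. The polynomial

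$$
\varphi(p)=\frac{1-T_r(1-2p)}{2r^2p}
$$

has degree r−1. For p = sin²θ it equals sin²(rθ)/(r² sin²θ). Hence φ(0) = 1 and 0 ≤ φ(p) ≤ min{1, 1/(r²p)} on (0,1].

Put $Y_h=\sum_{i\ge h}z_i$, with Y_{H+1} = 0, and let ψ_h = z_h φ(Y_{h+1}/H)². The degree of ψ_h is at most 2r−1 ≤ q, and L = H.

Let τ(u) = 1 for u ≤ H/r², and τ(u) = (H/(r²u))² otherwise. This function is non-increasing, and Y_h − Y_{h+1} = z_h ≤ 1. Therefore

$$
\sum_h\psi_h\le\sum_hz_h\,\tau(Y_{h+1})\le\sum_h\int_{Y_{h+1}}^{Y_h}\tau(u-1)\,du\le1+\frac{2H}{r^2}.
$$

It follows that L/M ≥ min{H, r²}/3 ≥ min{Γ, q²}/12.

The final statements follow from Corollary 4, since min{⌈κ_q⌉, Γ+1} ≤ 4 min{q², Γ}. □

These bounds also limit how well polynomial rules can approximate dynamic routing. By Corollary 4 and Theorem 12, the ratio lp(q)/lp(dyn) can be arbitrarily close to (Γ+1)/κ_q or larger. Moreover, the n-node instances of [9] have a budgeted set with zero nominal demands, and satisfy lp(stat) = Ω(log n)·lp(dyn). For zero nominal demands lp(vol) = lp(stat), as one sees by dropping the flow that a volume routing sends at zero demand. Hence lp(q) = Ω(log n/q²)·lp(dyn) on those instances, for every q.

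### 4.4 Static routing and other uncertainty sets

We finally show that the constant bound needs both volume routing and some structure in the uncertainty set.

**Theorem 13.** *For both continuous and integer capacities:*

1. *the cost ratio of static to volume routing is unbounded on 𝒰_b, even for Γ = 1;*
2. *the cost ratio of volume to affine routing is unbounded if the uncertainty set may be an arbitrary simplex.*

*Proof.* The proof is in two parts.

*Part 1.* We use graphs of large girth, as in the tree routing example of [9]. For an integer R ≥ 2, take a connected 2R-regular graph of girth larger than R [8], with unit costs. Then |E| = R|V|. Each edge defines a commodity between its endnodes, with nominal demand 1 and deviation R−1.

Route each nominal demand on its own edge, and each deviation on a fixed spanning tree. Since Γ = 1, this volume routing is supported by integer capacities of cost |E| + (R−1)(|V|−1) ≤ 2|E|.

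Now let x support a static routing, and let $u^k_e$ be the load on e of the unit template of k. The scenario {e} gives $x_e\ge R\,u^e_e+\sum_{k\ne e}u^k_e$. Every path of commodity k is either the edge k or has at least R other edges. Thus $R\,u^k_k+\sum_{e\ne k}u^k_e\ge R$. Summing gives $\sum_ex_e\ge R|E|$, so the ratio is at least R/2.

*Part 2.* Take an instance from Part 1 of Theorem 12, and replace 𝒰_b by the convex hull of the scenarios S(e) in the proof of Lemma 8. Each of the distinct scenarios contains a commodity of level H that belongs to no other. They are therefore affinely independent, and the new set is a simplex.

Interpolating the flows at its vertices gives an affine routing supported by the all-ones vector. The lower bound for volume routing used only these scenarios, so it remains valid. The ratio is at least Γ+1−ε, and Γ is arbitrary. □

## 5 Conclusion

For splittable flows and the budgeted uncertainty set with an integer budget, we determined how much volume routing can lose against affine and polynomial routing. The loss is at most a factor 2 against affine routing and, for continuous capacities, at most κ_q against degree q. Both bounds hold edge by edge and are sharp on series-parallel networks. Static routing has no such guarantee. This gives a worst-case justification for the preference for volume routing that Mattia and Poss [12] reached experimentally, although the losses they observed are far below the worst case.

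For integer capacities and odd q ≥ 3, we have located the worst ratio only between κ_q and ⌈κ_q⌉. Our instances also use deviations of very different sizes, and we have not determined the exact ratio when all deviations are equal.

## References

[1] Y. Al-Najjar, W. Ben-Ameur, and J. Leguay. Affine routing for robust network design. *Networks*, 79(4):557–579, 2022.

[2] N. Alon, B. Bollobás, A. Gyárfás, J. Lehel, and A. Scott. Maximum directed cuts in acyclic digraphs. *Journal of Graph Theory*, 55(1):1–13, 2007.

[3] W. Ben-Ameur and M. Żotkiewicz. Volume oriented routing. In *Proceedings of NETWORKS 2010*, pages 1–7, 2010.

[4] D. Bertsimas, D. Iancu, and P. Parrilo. A hierarchy of near-optimal policies for multistage adaptive optimization. *IEEE Transactions on Automatic Control*, 56(12):2809–2824, 2011.

[5] D. Bertsimas and M. Sim. The price of robustness. *Operations Research*, 52(1):35–53, 2004.

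[6] A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 5(3), 2013.

[7] O. El Housni and V. Goyal. On the optimality of affine policies for budgeted uncertainty sets. arXiv:1807.00163.

[8] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, 12:251–257, 1963.

[9] N. Goyal, N. Olver, and F. B. Shepherd. Dynamic vs. oblivious routing in network design. *Algorithmica*, 61(1):161–173, 2011. arXiv:1309.4140.

[10] M. Imase and B. Waxman. Dynamic Steiner tree problem. *SIAM Journal on Discrete Mathematics*, 4(3):369–384, 1991.

[11] H. Lu and B. Sturt. On the sparsity of optimal linear decision rules for a class of robust optimization problems with box uncertainty sets. arXiv:2203.10661.

[12] S. Mattia and M. Poss. A comparison of different routing schemes for the robust network loading problem: polyhedral results and computation. *Computational Optimization and Applications*, 69(3):753–800, 2018.

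[13] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[14] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4:301–313, 1994.

[15] A. Ouorou and J.-P. Vial. A model for robust capacity planning for telecommunications networks under demand uncertainty. In *Proceedings of DRCN 2007*, pages 1–4, 2007.

[16] M. Poss. A comparison of routing sets for robust network design. *Optimization Letters*, 8(5):1619–1635, 2014.

[17] M. Poss and C. Raack. Affine recourse for the robust network design problem: between static and dynamic routing. *Networks*, 61(2):180–198, 2013.

[18] M. Qiao and G. Valiant. A theory of selective prediction. In *Proceedings of COLT 2019*. arXiv:1902.04256.
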